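# How Many Models Does Model Averaging Need? A Comparison of Sparse Weight Sets for Nested Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection uses one candidate model, whereas optimal model averaging may use all of them. We ask how much risk is lost when only $N$ models are used, and how these should be weighted. The setting is nested least squares with fixed design, in-sample squared error risk, simplex weights, and arbitrary mean and error covariance.

Relative to optimal averaging, Hansen's discrete weight set has worst-case risk ratio exactly $2N/(2N-1)$. Among all ways of presetting $N$ weights, a sine profile uniquely minimizes this ratio, with value $\sec^2\{\pi/(2N+2)\}$. If the weights are optimized as well, the worst-case ratio is $1+\pi^2/(12N^2)+O(N^{-3})$. For two models it is exactly $2/(8-4\sqrt2-\log2)\approx1.212$. The bounds extend to ordered linear smoothers. For nested least squares and fixed $N$, an average of $N$ penalized selections asymptotically achieves the sine bound, under moment conditions, a diverging oracle risk and consistent variance estimation.

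*Some key words:* Discrete weight set, model averaging, model selection, risk comparison, sparse weights.

## 1 Introduction

Model selection (MS) and model averaging (MA) have been compared through their oracle risks since Peng and Yang (2022), who treated nested models with orthonormal predictors. Xu and Zhang (2025) allowed general designs, grouped predictors and correlated errors. When the groups are ordered by importance, they showed that MA can remove a substantial fraction of the MS risk, but never more than one half. For homoscedastic errors, B. Cui and Yang (2026) proved that the factor one half is sharp and needs no ordering, and G. Cui and Yang (2026) characterized when the gain is substantial.

Xu and Zhang (2025) also examined the ground between MS and MA, using the weight set of Hansen (2007), in which every weight is a multiple of $1/N$. This set gives MS when $N=1$ and approaches MA as $N$ grows. Their Theorem 6 bounds its excess risk by $1/(2N)$ times the MS risk, and shows that the excess does not vanish for slowly decaying coefficients; see also Peng et al. (2025). The closest other result we know of is due to B. Cui and Yang (2026). For all subsets of an orthogonal design, they obtain a relative excess of order $1/N$ after $N$ greedy steps.

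Hansen's set imposes two restrictions at once. It uses $N$ models, with repetition allowed, and it gives them equal weights. To our knowledge, nobody has asked which restriction causes the excess risk. We find that the order $1/N$ is due to the equal weights. Our contributions are the following.

(i) For any $N$ weights fixed in advance, we find the exact worst-case ratio to the optimal MA risk. We then identify the unique best choice. It gives a weight set of the same cardinality as Hansen's, with worst-case excess about $\pi^2/(4N^2)$ instead of $1/(2N)$.

(ii) For the best average of $N$ models with unrestricted simplex weights, we show that the worst-case excess is asymptotically $\pi^2/(12N^2)$, and we find it exactly for $N=2$. In particular, ten nested models always suffice to come within 1% of the optimal MA risk, and eight do not.

(iii) For fixed $N$ and under Assumptions 1–2 below, we give data-driven procedures whose losses obey these bounds asymptotically, up to an arbitrarily small margin. No data-driven choice from the same weight sets can improve the worst-case constants.

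The results in (i) and (ii) hold for every sample size, with no ordering or decay condition on the coefficients.

The proofs identify the oracle risks with the integral and the midpoint sums of one concave function. This is a dual form of the isotonic representations in Chen et al. (2023) and G. Cui and Yang (2026). It connects our question to polygons circumscribed about a convex region, for which L. Fejes Tóth proved a bound resembling our Theorem 3 (see Ismailescu, 2009). That bound does not apply directly, because two sides of our polygons are prescribed. We borrow two ideas from geometry: averaging over a rotating grid of angles (Sas, 1939), and rounding corners by hyperbolic arcs (Reinhardt, 1934).

Section 2 states four questions. Sections 3 and 4 treat preset and free weights, and Section 5 treats feasible procedures. Section 6 gives an example and Section 7 concludes. All proofs are in the Appendix.

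## 2 Model Setting and Questions

Let $y=\mu+\varepsilon\in\mathbb R^n$, where $E\varepsilon=0$ and $\mathrm{Cov}(\varepsilon)=\Omega$ is positive definite. There are $M$ nested linear models with nonrandom designs, dimensions $1\le\nu_1<\dots<\nu_M$, and hat matrices $P_1,\dots,P_M$. For $w$ in the unit simplex $\mathcal W\subset\mathbb R^M$, put
$$\hat\mu(w)=\sum_m w_mP_my,\qquad L(w)=\|\hat\mu(w)-\mu\|^2,\qquad R(w)=EL(w).$$
Let $e_m$ be the $m$th unit vector, and write
$$R(m)=R(e_m),\qquad R^{\rm MS}=\min_mR(m),\qquad R^{\rm MA}=\min_{w\in\mathcal W}R(w).$$

A *problem* is a choice of $n$, the nested models, $\mu$ and $\Omega$. It is *standard* if $\Omega=I$, $\nu_m=m$, $\mu=X\beta$ for the design $X$ of the largest model, $X^\top X=nI$, and $|\beta_1|\ge\dots\ge|\beta_M|$.

A *profile* of length $N$ is a vector $a=(a_1,\dots,a_N)$ of positive numbers with sum one. It defines the weight set
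$$\mathcal W(a)=\Big\{\sum_{k=1}^Na_ke_{m_k}:1\le m_1\le\dots\le m_N\le M\Big\}.$$
Thus $N$ models are chosen, and the $k$th smallest receives weight $a_k$. Each such set has $\binom{M+N-1}{N}$ elements. The equal profile $a_k=1/N$ gives Hansen's set.

Let $R^a$ be the minimum of $R$ over $\mathcal W(a)$. Let $R^{(N)}$ be its minimum over all $w\in\mathcal W$ with at most $N$ nonzero entries. Then $R^{\rm MA}\le R^{(N)}\le R^a\le R^{\rm MS}$. Taking suprema over all problems, define
$$\kappa(a)=\sup\frac{R^a}{R^{\rm MA}},\qquad \rho_N=\sup\frac{R^{(N)}}{R^{\rm MA}}.$$
The factor one half mentioned above corresponds to $\rho_1=2$. We ask:

- **Q1.** What is the cost $\kappa(a)$ of a given profile, and of Hansen's set in particular?
- **Q2.** Which profile of length $N$ has the smallest cost?
- **Q3.** How large is $\rho_N$, the cost of restricting only the number of models?
- **Q4.** Can these bounds be achieved, or beaten, when the models and weights are chosen from the data?

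**Remark 1.** Some structure such as nestedness is needed. Suppose that $\mu=0$, $\Omega=I$, and each of $M$ models contains a different single orthonormal predictor. Then $R(w)=\sum_mw_m^2$, so $R^{(N)}/R^{\rm MA}=M/N$ for $N\le M$.

## 3 Comparisons of MAs with Preset Weights

### 3.1 The Risk Envelope

The squared bias $B_m=\|(I-P_m)\mu\|^2$ is nonincreasing in $m$, and the variance $V_m=\mathrm{tr}(P_m\Omega)$ is increasing. For $t\in[0,1]$, define
$$\ell_m(t)=2\{tB_m+(1-t)V_m\},\qquad G(t)=\min_m\ell_m(t).$$
We call $G$ the *risk envelope*. It is nonnegative, concave and piecewise linear. For a profile $a$ and a function $g$, let
$$q_0=0,\qquad q_k=a_1+\dots+a_k,\qquad t_k=\frac{q_{k-1}+q_k}{2},\qquad T_a(g)=\sum_{k=1}^Na_k\,g(t_k).$$
So $T_a$ is the midpoint rule for the partition $0=q_0<\dots<q_N=1$.

**Lemma 1.** *In every problem,*
$$R^{\rm MS}=G(1/2),\qquad R^{\rm MA}=\int_0^1G,\qquad R^a=T_a(G),\qquad R^{(N)}=\min_aT_a(G),$$
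*where the last minimum is over profiles of length $N$.*

Let $\mathcal G$ be the class of nonzero continuous concave functions on $[0,1]$ that vanish at both endpoints.

**Lemma 2.** *(i) For each piecewise linear $g\in\mathcal G$, there is a sequence of standard problems whose envelopes satisfy $G_n/\sqrt n\to g$ uniformly, and in which $\max_mR(m)=O(\sqrt n)$.*

*(ii) We have*
$$\kappa(a)=\sup_{g\in\mathcal G}\frac{T_a(g)}{\int_0^1g},\qquad \rho_N=\sup_{g\in\mathcal G}\ \inf_a\frac{T_a(g)}{\int_0^1g},$$
*and both suprema may be restricted to piecewise linear $g$.*

Hence every worst case below is already approached by standard problems. Correlated errors, nonorthogonal designs and badly ordered predictors do not change the constants.

### 3.2 The Cost of a Profile

**Theorem 1** (Answer to Question Q1). *For every profile $a$ of length $N$,*
$$\kappa(a)=1+\max_{1\le k\le N}\frac{a_k^2}{4t_k(1-t_k)}.$$
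*For Hansen's weight set this equals $2N/(2N-1)$.*

For Hansen's set, Theorem 1 says that $R^a-R^{\rm MA}\le R^a/(2N)$. This strengthens the bound $R^{\rm MS}/(2N)$ of Xu and Zhang (2025), removes its assumptions, and cannot be improved.

The formula also shows where the loss arises. With equal weights, the middle terms in the maximum are of order $N^{-2}$, but the first and last are of order $N^{-1}$. A better profile should give less weight to the smallest and largest models.

### 3.3 The Best Profile

Put $\delta=\delta_N=\pi/(2N+2)$, and define the *sine profile* by
$$a_k^*=\tan\delta\,\sin\frac{k\pi}{N+1},\qquad k=1,\dots,N.$$

**Theorem 2** (Answer to Question Q2). *The vector $a^*$ is a profile, with midpoints $t_k=\sin^2(k\delta)$. Every profile $a$ of length $N$ satisfies*
$$\kappa(a)\ge\sec^2\frac{\pi}{2N+2},$$
*with equality if and only if $a=a^*$.*

Hansen's set is therefore optimal in the worst case for $N=1,2$ and for no larger $N$. To guarantee a risk within 1% of $R^{\rm MA}$, equal weights require $N=51$, while sine weights require $N=15$. This compares worst cases: on a particular problem, either set may be better.

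## 4 Comparisons of MAs with Free Weights

### 4.1 Averages of $N$ Models

**Theorem 3** (Answer to Question Q3 for general $N$). *For every $N\ge2$,*
$$\frac{2N+2}{\pi}\tan\frac{\pi}{2N+2}\ \le\ \rho_N\ \le\ \frac{2N-1}{\pi}\tan\frac{\pi}{2N-1}.$$
*In particular, $\rho_N=1+\pi^2/(12N^2)+O(N^{-3})$.*

As $\eta\to0$, the number of models needed to guarantee risk $(1+\eta)R^{\rm MA}$ is therefore $\pi/\sqrt{12\eta}+O(1)$, however many candidates there are. For large $N$, optimizing the weights divides the worst-case excess of the sine profile by about three.

### 4.2 Averages of Two Models

**Theorem 4** (Answer to Question Q3 for $N=2$).
$$\rho_2=\frac{2}{8-4\sqrt2-\log2}=1.2121\ldots$$

Optimal MA can save 50% of the risk of the best single model. By Theorem 4, it can save at most about 17.5% of the risk of the best pair.

The least favorable envelope is a trapezoid whose two upper corners are rounded by hyperbolic arcs. Reinhardt (1934) rounded the regular octagon in the same way, and the number $8-4\sqrt2-\log2$ also appears in the packing density of his smoothed octagon.

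**Table 1.** Worst-case ratios to the optimal MA risk.

| $N$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Equal weights | 2 | 1.333 | 1.200 | 1.111 | 1.053 |
| Sine weights | 2 | 1.333 | 1.172 | 1.072 | 1.021 |
| Free weights | 2 | 1.212 | [1.054, 1.157] | [1.023, 1.043] | [1.006, 1.010] |

### 4.3 Ordered Linear Smoothers

Suppose now that the candidates are $A_my$, where
$$A_m=\sum_{j=1}^ns_{mj}u_ju_j^\top,\qquad0\le s_{1j}\le\dots\le s_{Mj}\le1,$$
for a fixed orthonormal basis $u_1,\dots,u_n$. Such ordered families (Kneip, 1994) include ridge regression and smoothing splines on a grid of penalties.

**Corollary 1.** *For such candidates, $R^a\le\kappa(a)R^{\rm MA}$ and $R^{(N)}\le\rho_NR^{\rm MA}$ for all $\mu$ and $\Omega$.*

Nested projections are a special case, so these constants are sharp for the larger class too.

## 5 Feasible Procedures

We now consider a sequence of nested least squares problems with $n\to\infty$ and $N$ fixed. The number $M$ of candidates may grow at any rate.

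**Assumption 1.** $\varepsilon=\Omega^{1/2}z$, where the $z_i$ are independent with mean zero, variance one and uniformly bounded fourth moments. Also, $\lambda_{\max}(\Omega)=O(1)$.

**Assumption 2.** $R^{\rm MS}\to\infty$, and estimators $\hat V_m$ are available with $\max_m|\hat V_m-V_m|/R(m)\to_p0$.

When $\Omega=\sigma^2I$, the condition on $\hat V_m$ holds for $\hat V_m=\hat\sigma^2\nu_m$ whenever $\hat\sigma^2/\sigma^2\to_p1$.

For a profile $a$, let $\hat m_k$ be the smallest minimizer of
$$\|y-P_my\|^2+\hat V_m/t_k,$$
and put $\hat w_a=\sum_ka_ke_{\hat m_k}$.

For $0<\tau<1/N$, let $\hat w_{N,\tau}$ minimize the Mallows criterion
$$C(w)=\|y-\hat\mu(w)\|^2+2\sum_mw_m\hat V_m$$
over those $w\in\mathcal W$ that have at most $N$ nonzero entries, each at least $\tau$.

**Theorem 5** (Answer to Question Q4). *Fix $N$, $a$ and $\tau$.*

*(i) Under Assumptions 1–2, $L(\hat w_a)/R^a\to_p1$. In particular,*
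$$L(\hat w_{a^*})\le\{\sec^2\delta_N+o_p(1)\}R^{\rm MA}.$$

*(ii) Under Assumptions 1–2,*
$$L(\hat w_{N,\tau})\le\{(1-N\tau)^{-2}\rho_N+o_p(1)\}R^{\rm MA}.$$

*(iii) For each $\eta>0$, there is a sequence of standard Gaussian problems satisfying Assumptions 1–2 with the following property. With probability tending to one, $L(w)\ge(\rho_N-\eta)R^{\rm MA}$ simultaneously for all $w\in\mathcal W$ with at most $N$ nonzero entries. The analogous statement holds for $\mathcal W(a)$ with the constant $\kappa(a)$.*

The convergence in (i) is a counterpart, for general profiles, of the optimality theorem of Hansen (2007). The procedure requires only $N$ model selections. For example, with $N=3$ and homoscedastic errors, one selects with penalties of about $6.83\hat\sigma^2$, $2\hat\sigma^2$ and $1.17\hat\sigma^2$ per parameter. The three fits are then averaged with weights $0.293$, $0.414$ and $0.293$. Asymptotically, the loss exceeds the optimal MA risk by at most 17.2%.

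## 6 An Example

The difference in rates also appears in the polynomial decay example of Peng and Yang (2022) and Xu and Zhang (2025).

**Example 1.** Consider standard problems with $\beta_m=m^{-\alpha}$ and $\alpha>1/2$. Put $b=1/(2\alpha)$ and suppose $M/n^b\to\infty$. For each profile, the limit
$$\mathcal E(a)=\lim_{n\to\infty}R^a/R^{\rm MA}-1$$
exists and has the following properties.

(i) For equal weights, $\mathcal E(a)\asymp N^{-1-\min(b,1-b)}$ as $N\to\infty$. This is never of smaller order than $N^{-3/2}$.

(ii) For sine weights, $\mathcal E(a^*)\sim\pi^2/(12N^2)$ as $N\to\infty$, whatever the value of $\alpha$.

(iii) If $\alpha=1$, then for every $N$ both $R^{a^*}/R^{\rm MA}$ and $R^{(N)}/R^{\rm MA}$ converge to $\tan\delta_N/\delta_N$. In this case the preset sine weights are asymptotically as good as the oracle weights on $N$ models.

## 7 Conclusion

For nested linear models, using only $N$ candidates costs a fraction of order $N^{-2}$ of the optimal MA risk in the worst case. The order $N^{-1}$ for Hansen's set comes from its equal weights, and the sine profile removes it without enlarging the set.

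We have not found the exact value of $\rho_N$ for $N\ge3$; Theorem 3 determines it only to within $O(N^{-3})$. Our feasible results are asymptotic statements in probability for fixed $N$, and finite-sample versions with growing $N$ remain to be studied.

## Appendix

### A.1 Proof of Lemma 1

Since $P_mP_l=P_{m\wedge l}$,
$$R(w)=\sum_{m,l}w_mw_l\,(B_{m\vee l}+V_{m\wedge l}).\tag{A.1}$$
The rest of the proof uses only (A.1), with $B_m\ge0$ nonincreasing and $V_m\ge0$ nondecreasing.

Let $F_0=0$ and $F_m=w_1+\dots+w_m$. In (A.1), the coefficient of $B_m$ is $F_m^2-F_{m-1}^2$, and that of $V_m$ is $(1-F_{m-1})^2-(1-F_m)^2$. Hence
$$R(w)=\sum_m\int_{F_{m-1}}^{F_m}\ell_m(t)\,dt\ \ge\ \int_0^1G.\tag{A.2}$$
For $w=\sum_ka_ke_{m_k}\in\mathcal W(a)$, the linearity of each $\ell_m$ gives
$$R(w)=\sum_ka_k\ell_{m_k}(t_k)\ \ge\ T_a(G).\tag{A.3}$$

Let $m(t)$ be the smallest minimizer of $\ell_m(t)$. The slope of $\ell_m$ is nonincreasing in $m$. So if $l<m(t)$, the inequality $\ell_l>\ell_{m(t)}$ holds at $t$ and at every larger point. Thus $m(t)$ is nondecreasing.

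Equality in (A.2) is now obtained by taking $w_m$ to be the length of the interval $\{t:m(t)=m\}$. Equality in (A.3) is obtained by taking $m_k=m(t_k)$. The case $N=1$ gives $R^{\rm MS}=G(1/2)$. Finally, by splitting weights if necessary, every $w$ with at most $N$ nonzero entries belongs to $\mathcal W(a)$ for some profile of length $N$. ∎

### A.2 Proof of Lemma 2

For $0<s<1$, define the tent function
$$\Lambda_s(t)=\min\Big(\frac ts,\frac{1-t}{1-s}\Big)=\frac ts-\frac{(t-s)_+}{s(1-s)},$$
whose integral is $1/2$. By matching the changes of slope, every nonnegative, concave, piecewise linear function can be written as
$$G(t)=(1-t)G(0)+tG(1)+\sum_jc_j\Lambda_{s_j}(t),\qquad c_j>0.\tag{A.4}$$

(i) In a standard problem, the ordering of the coefficients gives
$$G(t)=2(1-t)+2\sum_{m=2}^M\min(tn\beta_m^2,\,1-t).\tag{A.5}$$
A predictor with $m\ge2$ and $n\beta_m^2=(1-s)/s$ contributes $2(1-s)\Lambda_s(t)$ to (A.5).

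Write $g=\sum_jc_j\Lambda_{s_j}$. For each $j$, take $\lfloor\sqrt n\,c_j/\{2(1-s_j)\}\rfloor$ predictors with $n\beta_m^2=(1-s_j)/s_j$, and arrange all predictors by decreasing $|\beta_m|$. Then $M=O(\sqrt n)$, and $G_n=\sqrt n\,g+O(1)$ uniformly. Moreover, $\max_mR(m)\le\sum_m(1+n\beta_m^2)=O(\sqrt n)$.

(ii) By concavity, $T_a(G)\ge\int G$. The linear part of (A.4) adds the same nonnegative constant to $\int G$ and to every $T_a(G)$. If $G$ is linear, both ratios in question equal one. Otherwise, deleting the linear part gives a member of $\mathcal G$ and does not decrease either ratio. This proves "$\le$".

Part (i) proves "$\ge$" for piecewise linear $g$. Every $g\in\mathcal G$ is a uniform limit of its piecewise linear interpolants. The functionals $T_a$, $\inf_aT_a$ and $\int$ are 1-Lipschitz in the supremum norm, so "$\ge$" extends to all of $\mathcal G$. ∎

### A.3 Proof of Theorem 1

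Let $d_a(s)=\min_{0\le k\le N}|s-q_k|$. The midpoint rule integrates $(t-s)_+$ exactly on every cell that does not contain $s$ in its interior. On the remaining cell it underestimates the integral by $d_a(s)^2/2$. Therefore
$$\frac{T_a(\Lambda_s)}{\int_0^1\Lambda_s}=1+\frac{d_a(s)^2}{s(1-s)}.\tag{A.6}$$
By (A.4) and Lemma 2, $\kappa(a)$ is the supremum of (A.6) over $s$.

On $[q_{k-1},t_k]$ we have
$$\frac{d_a(s)^2}{s(1-s)}=\Big(1-\frac{q_{k-1}}s\Big)\frac{s-q_{k-1}}{1-s},$$
which is increasing in $s$. By symmetry, the left side is decreasing on $[t_k,q_k]$. Its maximum on the $k$th cell is thus $a_k^2/\{4t_k(1-t_k)\}$.

For equal weights, the largest of these values occurs at $t_1=1/(2N)$ and equals $1/(2N-1)$. ∎

### A.4 Proof of Theorem 2

The numbers
$$q_k^*=\frac12-\frac{\cos\{(2k+1)\delta\}}{2\cos\delta},\qquad k=0,\dots,N,\tag{A.7}$$
run from $0$ to $1$. Their increments are $\tan\delta\,\sin(2k\delta)=a_k^*$, and their midpoints are $\sin^2(k\delta)$. So $a^*$ is a profile, and every term of the maximum in Theorem 1 equals $\tan^2\delta$. Hence $\kappa(a^*)=\sec^2\delta$.

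Now take any profile $a$, and write $\kappa(a)=\sec^2\eta$ with $0<\eta<\pi/2$. Set $t_0=0$, $t_{N+1}=1$ and $a_0=a_{N+1}=0$. Write $t_k=\sin^2\phi_k$, where $0=\phi_0<\dots<\phi_{N+1}=\pi/2$.

Theorem 1 gives $a_k\le\tan\eta\,\sin2\phi_k$ for all $k$. For $k=0,\dots,N$ we have $t_{k+1}-t_k=(a_k+a_{k+1})/2$, and so
$$\sin(\phi_{k+1}+\phi_k)\sin(\phi_{k+1}-\phi_k)\le\tan\eta\,\sin(\phi_{k+1}+\phi_k)\cos(\phi_{k+1}-\phi_k).$$
It follows that $\phi_{k+1}-\phi_k\le\eta$. Summing over $k$ gives $\pi/2\le(N+1)\eta$, that is, $\eta\ge\delta$.

If $\eta=\delta$, then $\phi_k=k\delta$ for all $k$. The midpoints determine the profile through $q_k=2t_k-q_{k-1}$, so $a=a^*$. ∎

### A.5 Proof of Theorem 3

*Lower bound.* Let $g(t)=\sqrt{t(1-t)}$. Its graph is a semicircle of radius $1/2$, so $\int g=\pi/8$. Given a profile $a$, define $\phi_0,\dots,\phi_{N+1}$ as in A.4, and let $g_k$ be the tangent line to $g$ at $t_k$. Then
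$$T_a(g)=\sum_k\int_{q_{k-1}}^{q_k}g_k\ \ge\ \int_0^1\min_kg_k.$$

The last integral is the area of a polygon whose base is the diameter. Its other sides, including the two vertical ones, touch the semicircle at central angles $2\phi_0,\dots,2\phi_{N+1}$. The radii to these points divide it into kites of area $\frac14\tan(\phi_{k+1}-\phi_k)$. By Jensen's inequality,
$$T_a(g)\ge\frac{N+1}4\tan\delta.\tag{A.8}$$
Dividing by $\pi/8$ and applying Lemma 2 gives the lower bound.

*Upper bound.* Put $h=\pi/(2N-1)\le\pi/3$ and $\lambda=\tan h/h-1$. The Taylor series of the tangent gives $\lambda\ge h^2/3+2h^4/15$. Its convexity on $[0,\pi/6]$ gives $\tan^2(h/2)\le3h^2/\pi^2\le h^2/3$. Consequently
$$\tan^2(h/2)\le\lambda,\qquad\frac{h^2}3\sec^2(h/2)\le\frac{h^2}{3}+\frac{h^4}{9}\le\lambda.\tag{A.9}$$

Let $U$ be uniform on $(0,1)$, and for $k\in\mathbb Z$ define
$$\psi_k=\frac h2+2h(k-U),\qquad x_k=\frac{\cos\psi_k}{\cos(h/2)}.$$
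Since $\pi-h=2h(N-1)$, the angle $\psi_k$ lies in $(h/2,\pi-h/2)$ exactly when $1\le k\le N-1$. The points $q_k=(1-x_k)/2$ for these $k$, together with $q_0=0$ and $q_N=1$, define a random profile $a$ of length $N$.

Fix $s\in(0,1)$ and put $x=1-2s$. Let $D$ be the distance from $x$ to $\{1,x_1,\dots,x_{N-1},-1\}$, so that $d_a(s)^2/\{s(1-s)\}=D^2/(1-x^2)$. We claim that
$$ED^2\le\lambda(1-x^2).\tag{A.10}$$

If $|x|\ge\cos h$, then $D\le1-|x|$, and
$$\frac{D^2}{1-x^2}\le\frac{1-\cos h}{1+\cos h}=\tan^2(h/2)\le\lambda.$$

If $|x|<\cos h$, write $x=\cos h\cos\theta/\cos(h/2)$ with $\theta\in(h/2,\pi-h/2)$. The grid angle nearest to $\theta$ is $\psi_k=\theta+u$, where $u$ is uniform on $(-h,h)$. This angle lies in $(-h/2,\pi+h/2)$. So either $1\le k\le N-1$, or else $|x_k|\ge1$ and one of $\pm1$ lies between $x$ and $x_k$. In both cases,
$$D\le|x_k-x|=\frac{|\cos\theta\,(\cos u-\cos h)-\sin\theta\,\sin u|}{\cos(h/2)}.$$
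When the numerator is squared, the cross term is odd in $u$ and has mean zero. Also,
$$E\sin^2u-E(\cos u-\cos h)^2=\frac{\sin h\cos h}h-\cos^2h=\lambda\cos^2h.$$
Therefore
$$ED^2\le\frac{E\sin^2u-\lambda\cos^2h\cos^2\theta}{\cos^2(h/2)}=\sec^2(h/2)\,E\sin^2u-\lambda x^2.$$
Since $E\sin^2u\le h^2/3$, (A.9) yields (A.10).

By (A.6), (A.10) and (A.4), every envelope satisfies $E\,T_a(G)\le(1+\lambda)\int G$. Lemma 1 then gives $R^{(N)}\le(1+\lambda)R^{\rm MA}$.

The expansion of $\rho_N$ follows from $\tan x/x=1+x^2/3+O(x^4)$. ∎

### A.6 Proof of Theorem 4

Suppose that $g$ is symmetric about $1/2$. Reversing a profile does not change $T_a(g)$, so it is enough to consider $a=(2u,1-2u)$ with $0<u\le1/4$. For this profile, $T_a(g)$ equals
$$S_u(g)=2u\,g(u)+(1-2u)\,g(1/2-u).$$

*Lower bound.* Let $c=(2-\sqrt2)/4$, so that $c(1-c)=1/8$ and $1/2-c=1/\sqrt8$. Define $g_*$ to be symmetric about $1/2$, with
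$$g_*(t)=\begin{cases}t,&0\le t\le1/4,\\ 1-t-\dfrac1{8t},&1/4\le t\le1/2-c,\\ 2c,&1/2-c\le t\le1/2.\end{cases}$$
Each piece is concave, and the values and first derivatives agree at the junctions. So $g_*\in\mathcal G$. Substitution gives
$$S_u(g_*)=\begin{cases}1/4+2(u-c)^2,&0<u\le c,\\ 1/4,&c\le u\le1/4,\end{cases}\tag{A.11}$$
and integration gives
$$\int_0^1g_*=2c-\frac{\log2}8=\frac{8-4\sqrt2-\log2}8.$$
By Lemma 2, $\rho_2\ge1/(4\int g_*)$, which is the stated value.

*Upper bound.* Let $G$ be an envelope with $R^{(2)}>0$, and put
$$\bar G(t)=\frac{G(t)+G(1-t)}{8R^{(2)}}.$$
This function is symmetric, concave and nonnegative. Lemma 1, applied to a profile and its reversal, gives $S_u(\bar G)\ge1/4$. It also gives $\int\bar G=R^{\rm MA}/(4R^{(2)})$. So it suffices to show that $H=\bar G-g_*$ satisfies $\int_0^{1/2}H\ge0$.

By (A.11),
$$H(1/2-u)\ge-\frac{2u}{1-2u}H(u),\qquad c\le u\le1/4.\tag{A.12}$$
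Taking $u=1/4$ shows that $H(1/4)\ge0$. Also $H(0)\ge0$, and $H$ is concave on $[0,1/4]$ because $g_*$ is linear there. Hence $H\ge0$ on $[0,1/4]$. We bound the integral on three intervals.

First, concavity gives $\int_0^cH\ge cH(c)/2$.

Second, since $2u/(1-2u)\le1$, (A.12) gives
$$\int_c^{1/2-c}H=\int_c^{1/4}\{H(u)+H(1/2-u)\}\,du\ge0.$$

Third, on $[1/2-c,1/2]$ the function $\bar G$ is nondecreasing and $g_*$ is constant. Using (A.12) at $u=c$, where $2c/(1-2c)=\sqrt2-1$, we get
$$\int_{1/2-c}^{1/2}H\ge cH(1/2-c)\ge-(\sqrt2-1)\,cH(c).$$

Adding the three bounds gives $\int_0^{1/2}H\ge(3/2-\sqrt2)\,cH(c)\ge0$. ∎

### A.7 Proof of Corollary 1

With $\bar s_j=\sum_mw_ms_{mj}$, the risk is
$$R(w)=\sum_j\{(u_j^\top\mu)^2(1-\bar s_j)^2+(u_j^\top\Omega u_j)\,\bar s_j^2\}.$$
Let $w^*$ be a minimizer. Discard the candidates to which it gives zero weight. This leaves $R^{\rm MA}$ unchanged and cannot decrease $R^a$ or $R^{(N)}$. The partial sums of $w^*$ now satisfy $F_m^*>0$ and $1-F_{m-1}^*>0$ for all $m$.

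Put $s_{0j}=0$, $s_{M+1,j}=1$ and $c_{mj}=s_{m+1,j}-s_{mj}\ge0$. Then
$$1-\bar s_j=\sum_{m=1}^Mc_{mj}F_m,\qquad\bar s_j=\sum_{m=1}^Mc_{m-1,j}(1-F_{m-1}).$$
The Cauchy–Schwarz inequality gives
$$\Big(\sum_mc_{mj}F_m\Big)^2\le\Big(\sum_mc_{mj}F_m^*\Big)\sum_mc_{mj}\frac{F_m^2}{F_m^*},$$
with equality at $w^*$, and likewise for $\bar s_j^2$. Hence there are constants $\tilde b_m,\tilde v_m\ge0$ such that
$$R(w)\le\tilde R(w):=\sum_m\{\tilde b_mF_m^2+\tilde v_m(1-F_{m-1})^2\},\qquad\tilde R(w^*)=R(w^*).$$

The function $\tilde R$ has the form (A.1), with $B_m=\sum_{l\ge m}\tilde b_l$ and $V_m=\sum_{l\le m}\tilde v_l$. Lemma 1 therefore applies to it. Together with (A.4) and Lemma 2(ii), this gives
$$R^a\le\min_{\mathcal W(a)}\tilde R\le\kappa(a)\min_{\mathcal W}\tilde R\le\kappa(a)R^{\rm MA}.$$
The same argument applies to $R^{(N)}$ and $\rho_N$. ∎

### A.8 Proof of Theorem 5

Let $Z_m=\|P_m\varepsilon\|^2$, $D_m=\mu^\top(I-P_m)\varepsilon$ and $r=R^{\rm MS}$. We first show that
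$$\zeta_n:=\max_m\frac{|Z_m-V_m|+|D_m|+|\hat V_m-V_m|}{R(m)}\to_p0.\tag{A.13}$$
The third term is covered by Assumption 2. Fix $\eta\in(0,1)$, and let $K$ denote constants that depend only on the bounds in Assumption 1.

*The term $Z_m-V_m$.* We have $\mathrm{Var}(Z_m)\le K\,\mathrm{tr}\{(\Omega^{1/2}P_m\Omega^{1/2})^2\}\le KV_m$. Put $x_j=\eta r(1+\eta)^j$. Let group $0$ contain the indices with $V_m\le x_0$, and let group $j\ge1$ contain those with $x_{j-1}<V_m\le x_j$.

By Chebyshev's inequality, outside an event of probability at most $\sum_jK/(\eta^2x_j)=O(1/r)$, the first and last indices of every group $j$ satisfy $|Z_m-V_m|\le\eta x_j$. Both $Z_m$ and $V_m$ are monotone in $m$. So outside that event, $|Z_m-V_m|$ is at most $2\eta r$ in group $0$ and at most $3\eta V_m$ in the other groups. In either case it is at most $3\eta R(m)$.

*The term $D_m$.* Set $D_{M+1}=B_{M+1}=0$. Assumption 1 gives $E(D_m-D_l)^4\le K(B_m-B_l)^2$ for all $m,l\le M+1$.

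We use the following case of Theorem 10.2 of Billingsley (1999). Suppose that $S_0=0$, $u_l\ge0$, and $E(S_j-S_i)^4\le(\sum_{i<l\le j}u_l)^2$ for all $i<j$. Then $P(\max_j|S_j|\ge x)\le K_0x^{-4}(\sum_lu_l)^2$ for an absolute constant $K_0$.

Applying this to $D_{M+1},D_M,D_{M-1},\dots$ gives
$$P\Big(\max_{m:\,B_m\le2^{j+1}r}|D_m|\ge\eta2^jr\Big)\le\frac{K}{\eta^44^jr^2},\qquad j\ge0.$$
Every $m$ satisfies $2^jr\le R(m)<2^{j+1}r$ for some $j\ge0$, and $B_m\le R(m)$. Summing over $j$ shows that $\max_m|D_m|/R(m)\le\eta$ with probability $1-O(r^{-2})$. This proves (A.13).

For $m\le l$, direct calculation gives
$$(P_my-\mu)^\top(P_ly-\mu)=Z_m+B_l-D_m+D_l.$$
Also,
$$C(w)=L(w)+\|\varepsilon\|^2+2\sum_mw_m(\hat V_m-Z_m+D_m).$$
Comparing with (A.1), we obtain for all $w\in\mathcal W$
$$\max\big\{|L(w)-R(w)|,\ |C(w)-\|\varepsilon\|^2-R(w)|\big\}\le4\zeta_n\sum_mw_mR(m).\tag{A.14}$$

All terms in (A.1) are nonnegative. So if each nonzero weight is at least $\tau$, then
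$$\sum_mw_mR(m)\le\tau^{-1}\sum_mw_m^2R(m)\le R(w)/\tau.$$
Let $\mathcal S$ be any nonrandom compact set of such vectors. By (A.13) and (A.14), a minimizer $\hat w$ of $C$ over $\mathcal S$ satisfies
$$L(\hat w)\big/\min_{\mathcal S}R\to_p1.\tag{A.15}$$

(i) On $\mathcal W(a)$, the calculation leading to (A.3) gives
$$C(w)=2\sum_ka_k\{t_k\|y-P_{m_k}y\|^2+\hat V_{m_k}\}.$$
The residual sums of squares are nonincreasing in $m$, so $\hat m_1\le\dots\le\hat m_N$ by the slope argument in A.1. Hence $\hat w_a$ minimizes $C$ over $\mathcal W(a)$. Now apply (A.15) with $\min_ka_k$ in place of $\tau$, and then Theorem 2.

(ii) Take a vector attaining $R^{(N)}$, delete its entries smaller than $\tau$, and renormalize. The deleted mass is at most $N\tau$. By (A.1), the risk is multiplied by at most $(1-N\tau)^{-2}$. The claim follows from (A.15).

(iii) By Lemma 2(ii), choose a piecewise linear $g\in\mathcal G$ with $\inf_aT_a(g)/\int g>\rho_N-\eta$. Take the problems of Lemma 2(i), with Gaussian errors and $\hat V_m=m$. They satisfy Assumptions 1–2, and $\max_mR(m)=O(R^{\rm MA})$. By (A.14), $\sup_{\mathcal W}|L-R|=o_p(R^{\rm MA})$. Since $R^{(N)}/R^{\rm MA}\to\inf_aT_a(g)/\int g$, the claim follows. The proof for $\mathcal W(a)$ is the same. ∎

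### A.9 Proof of the Results in Example 1

By (A.5) and comparison of the sum with an integral, uniformly in $t$,
$$n^{-b}G_n(t)\to2\int_0^\infty\min(tx^{-2\alpha},1-t)\,dx=\frac{2}{1-b}\,g(t),\qquad g(t)=t^b(1-t)^{1-b}.$$
The continuous form of (A.4) is $g(t)=-\int_0^1\Lambda_s(t)\,s(1-s)g''(s)\,ds$. Here $-s(1-s)g''(s)=b(1-b)s^{b-1}(1-s)^{-b}$. So (A.6) gives
$$\mathcal E(a)=E\,\frac{d_a(S)^2}{S(1-S)},\qquad S\sim\mathrm{Beta}(b,1-b).$$

(i) For equal weights and $k\le\lceil N/2\rceil$, the $k$th cell from the left contributes a term of order $N^{-1-b}k^{b-2}$. The $k$th cell from the right contributes a term of order $N^{-2+b}k^{-1-b}$. Both series in $k$ converge, which gives the stated order.

(ii) Write $s=\sin^2\theta$ with $\theta=(k+\frac12+v)\delta$ and $|v|\le1/2$. By (A.7), $d_{a^*}(s)=|v|\delta\sin2\theta+O(\delta^2)$. Hence
$$\frac{d_{a^*}(s)^2}{s(1-s)}=\{4v^2+o(1)\}\delta^2,$$
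uniformly on compact subsets of $(0,1)$. The left side is at most $\tan^2\delta$ everywhere. Since $S$ has a density, $v$ is asymptotically uniform on $[-1/2,1/2]$. Thus $\mathcal E(a^*)\sim\delta^2/3\sim\pi^2/(12N^2)$.

(iii) For $\alpha=1$ we have $g(t)=\sqrt{t(1-t)}$, and
$$T_{a^*}(g)=\frac{\tan\delta}2\sum_{k=1}^N\sin^2(2k\delta)=\frac{N+1}4\tan\delta.$$
So $a^*$ attains the bound (A.8). Dividing by $\int g=\pi/8$ gives the result. ∎

## References

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Chen, X., Klusowski, J. and Tan, Y. S. (2023). Error reduction from stacked regressions. arXiv:2309.09880.

Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Cui, G. and Yang, Y. (2026). Model selection and averaging: signal strength, ordering, and oracle risks. arXiv:2611.29189.

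Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–1189.

Ismailescu, D. (2009). Circumscribed polygons of small area. *Discrete & Computational Geometry* 41, 583–589.

Kneip, A. (1994). Ordered linear smoothers. *Annals of Statistics* 22, 835–866.

Peng, J., Li, Y. and Yang, Y. (2025). On optimality of Mallows model averaging. *Journal of the American Statistical Association*; arXiv:2309.13239.

Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. *Journal of Econometrics* 229, 246–262.

Reinhardt, K. (1934). Über die dichteste gitterförmige Lagerung kongruenter Bereiche in der Ebene und eine besondere Art konvexer Kurven. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 10, 216–230.

Sas, E. (1939). Über eine Extremumeigenschaft der Ellipsen. *Compositio Mathematica* 6, 468–470.

Xu, W. and Zhang, X. (2025). From model selection to model averaging: a comparison for nested linear models. *Econometric Theory*; arXiv:2202.11978.
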